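\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Lag}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\lo}{\mathrm{L}}
\newcommand{\hi}{\mathrm{H}}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for Nested Search\\ in CVaR-Constrained Portfolio Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

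\begin{document}
\maketitle

\begin{abstract}
We revisit the nested bisection--golden-search algorithm of Hu, Pesenti, and Shi for continuous-time portfolio choice with a bound on terminal Conditional Value-at-Risk (CVaR), and give a short, self-contained proof of their convergence theorem. The two ends of the bisection interval carry approximate Lagrangian minimizers whose constraint values have opposite signs. As the interval shrinks, strict convexity forces these two values to a common limit, which must be zero. The argument needs no prior duality theorem, no differentiability of the dual function, and no error estimate for the computed residuals. It also removes a hypothesis: the inner and outer iteration counts may tend to infinity at unrelated rates. Averaging the two endpoint strategies proves strong duality without strict convexity.
\end{abstract}

\vspace{0.5em}
\noindent\textbf{Keywords:} Conditional Value-at-Risk; Portfolio choice; Inexact bisection; Lagrange multipliers; Weak convergence

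\vspace{0.5em}
\noindent\textbf{JEL Classification:} C61; C63; G11

\section{Introduction}\label{sec:intro}

Investors often operate under explicit limits on their losses in bad states. Conditional Value-at-Risk (CVaR) is a convenient way to express such a limit, because the formula of Rockafellar and Uryasev \cite{RU00,RU02} turns it into a convex constraint at the price of one extra scalar variable. Hu, Pesenti, and Shi \cite{HPS} apply this formula in a continuous-time market that may be incomplete. They reduce the portfolio problem to unconstrained control problems by a golden-section search over the extra variable, nested inside a bisection over the Lagrange multiplier. Their main result \cite[Theorem~4.4]{HPS} states that this procedure converges to the optimal strategy.

The difficulty is that the inner search is inexact, so the bisection may discard the wrong half of its interval. The proof in \cite{HPS} compares the algorithm with exact bisection. It first establishes primal existence, strong duality, and a bound on the optimal multiplier. It then shows that the exact constraint residual is monotone, continuous, and equal to the derivative of the dual function. Difference quotients on the scale of the final interval bound the error in the computed residual, and an induction confines the wrong decisions to a neighborhood of the optimal multipliers. The difference quotients are the reason for the hypothesis
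\begin{equation}\label{eq:coupling}
N_\lambda\to\infty,\qquad 2^{N_\lambda}\rho^{N_\eta}\to0,\qquad\text{where }\rho:=\tfrac{\sqrt5-1}{2},
\end{equation}
on the numbers $N_\lambda$ and $N_\eta$ of outer and inner iterations.

In this paper, we never ask whether a bisection decision was correct. Whatever the inner errors are, the point computed at the lower end of the interval has a nonnegative constraint value, and the point computed at the upper end has a nonpositive one. We pass to the limit in these two points.

\paragraph{Contributions.}
This approach has three consequences.

First, it gives a simpler proof of the convergence theorem. The steps listed above are replaced by one compactness statement (Proposition~\ref{prop:limit}) and one invariant of the loop (Proposition~\ref{prop:bracket}), each proved in a few lines. Existence of the optimal strategy and of an optimal multiplier are conclusions of the argument.

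Second, the theorem becomes stronger: \eqref{eq:coupling} is weakened to $N_\lambda,N_\eta\to\infty$, and every conclusion is kept.

Third, the same invariant yields the other theorem of that paper, strong duality \cite[Theorem~3.13]{HPS}, in its full generality.

The model and the algorithm are those of \cite{HPS}. So, in substance, are the routine Propositions~\ref{prop:basic} and~\ref{prop:inner}, which we prove again so that no result of \cite{HPS} is assumed. Proposition~\ref{prop:limit} rests on the familiar fact that a sum of two lower semicontinuous terms can pass to the limit only if each term does. A version for exact minimizers is implicit in the proof of \cite[Proposition~4.2]{HPS}.

Our argument also draws on the wider literature on problems with one constraint. The optimality test that ends the proof is Everett's \cite{Everett}. Approaching a critical multiplier from both sides and mixing the resulting policies is classical for constrained Markov decision processes \cite{BR,Sennott}, and Jain and Vazirani \cite{JV} combine approximate solutions from the two ends of a multiplier bisection for the $k$-median problem. Closest to Proposition~\ref{prop:bracket} is the method of Manieri, Falsone, and Prandini \cite{MFP}, which maintains the same signs for exact minimizers in finite dimensions and can be initialized from a Slater point in the same way. Inexact dual bisection is analyzed in \cite{UKKL,Xu} through errors in the dual gradient, under smoothness and strong convexity assumptions that are not available here.

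Section~\ref{sec:model} states the problem, and Section~\ref{sec:convex} collects its convexity and compactness properties. Section~\ref{sec:algorithm} describes the algorithm and proves convergence. Section~\ref{sec:duality} derives strong duality, and Section~\ref{sec:conclusion} closes the paper.

\section{Market Model and Portfolio Problem}\label{sec:model}

We recall the setting of \cite{HPS}. A filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ with horizon $T$ satisfies the usual conditions and carries independent Brownian motions $B$ and $B^\perp$ of dimensions $d$ and $1$. The interest rate is a constant $r\ge0$. The prices of $m$ risky assets are a fixed solution of
\[
dS_t=rS_t\,dt+\operatorname{diag}(S_t)\bigl(\mu(t,S_t)\,dt+\sigma(t,S_t)\,dB_t\bigr),
\]
and the investor's endowment is $d\zeta_t=db_t+\beta_t\,dB_t+\beta_t^\perp\,dB_t^\perp$. Initial wealth $w_0$ and dollar exposures $\varphi$ generate the wealth process
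\begin{equation}\label{eq:wealth}
W_t^\varphi=e^{rt}w_0+\int_0^te^{r(t-u)}\Bigl(\varphi_u^\top\mu(u,S_u)\,du+\varphi_u^\top\sigma(u,S_u)\,dB_u+d\zeta_u\Bigr).
\end{equation}
Let $L^2_{\mathbb F}$ be the Hilbert space of predictable $\R^m$-valued processes that are square integrable for $dt\otimes d\mathbb P$, with norm $\|\cdot\|$.

\begin{assumption}[Market and strategies]\label{ass:market}
The coefficients $\mu,\sigma$ are bounded and continuous. The processes $b,\beta,\beta^\perp$ are predictable, and $b$ starts at zero and has finite total variation $|b|_T$. For some $p>1$,
\[
\E\Bigl[|b|_T^{2p}+\Bigl(\int_0^T\bigl(|\beta_t|^2+|\beta_t^\perp|^2\bigr)dt\Bigr)^p\Bigr]<\infty .
\]
The admissible set $\A$ consists of all $\varphi\in L^2_{\mathbb F}$ that take values, $dt\otimes d\mathbb P$-a.e., in a given nonempty compact convex set $A\subset\R^m$.
\end{assumption}

Positive definiteness of $\sigma\sigma^\top$ is also assumed in \cite{HPS}, but we will not need it. The cost of a strategy is
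\[
J(\varphi):=\E\Bigl[\int_0^Tf(t,W_t^\varphi,\varphi_t)\,dt+g(W_T^\varphi)\Bigr],
\]
and its terminal loss is $\ell(W_T^\varphi)$.

\begin{assumption}[Costs and loss]\label{ass:costs}
The running cost $f:[0,T]\times\R\times A\to(-\infty,\infty]$ is Borel. For a.e.\ $t$, the function $f(t,\cdot,\cdot)$ is proper, convex, lower semicontinuous, and at least $\underline f(t)$, where $\underline f\in L^1(0,T)$. The terminal cost $g:\R\to(-\infty,\infty]$ is proper, convex, and lower semicontinuous. The loss $\ell:\R\to\R$ is convex, with $|\ell(w)|\le L_\ell(1+|w|^p)$ for a constant $L_\ell$.
\end{assumption}

Fix $\alpha\in(0,1)$ and $c\in\R$. For an integrable $Y$ with quantile function $Q(u):=\inf\{y:\mathbb P(Y\le y)\ge u\}$, set $\CVaR_\alpha(Y):=(1-\alpha)^{-1}\int_\alpha^1Q(u)\,du$. The investor solves
\begin{equation}\label{eq:P}
p^\star:=\inf\bigl\{J(\varphi):\varphi\in\A,\ \CVaR_\alpha(\ell(W_T^\varphi))\le c\bigr\}.\tag{P}
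\end{equation}

\begin{assumption}[Slater condition]\label{ass:slater}
Some $\bar\varphi\in\A$ with $J(\bar\varphi)<\infty$ satisfies $\CVaR_\alpha(\ell(W_T^{\bar\varphi}))\le c-\delta$, where $\delta>0$.
\end{assumption}

Assumptions~\ref{ass:market}--\ref{ass:slater} hold throughout. The next one is used only where stated.

\begin{assumption}[Strict convexity]\label{ass:strict}
$J$ is strictly convex on $\{\varphi\in\A:J(\varphi)<\infty\}$.
\end{assumption}

\section{Convex Reformulation}\label{sec:convex}

This section writes \eqref{eq:P} as a convex program on a weakly compact set and then studies approximate minimizers of its Lagrangian. We use two textbook facts about a Hilbert space \cite[Chapter~3]{Brezis}: closed bounded convex sets are weakly sequentially compact, and a convex lower semicontinuous function on such a set is weakly lower semicontinuous.

\subsection{Primal Problem}

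Since $A$, $\mu$, and $\sigma$ are bounded, the Burkholder--Davis--Gundy inequality and the It\^o isometry, applied to \eqref{eq:wealth}, give a constant $K$ such that
\begin{equation}\label{eq:estimates}
\E|W_T^\varphi|^{2p}\le K,\qquad \sup_{t\le T}\E|W_t^\varphi-W_t^\psi|^2\le K\|\varphi-\psi\|^2,\qquad\varphi,\psi\in\A .
\end{equation}
By the growth bound on $\ell$, we may fix $M_X>0$ with $\E[\ell(W_T^\varphi)^2]\le M_X^2$ for all $\varphi\in\A$. Put
\[
E:=\Bigl[-\frac{M_X}{\sqrt\alpha},\frac{M_X}{\sqrt{1-\alpha}}\Bigr],\qquad \X:=\A\times E .
\]
A point $x=(\varphi,\eta)\in\X$ consists of a \emph{control} and a \emph{threshold}. We write
\[
J(x):=J(\varphi),\qquad C(x):=\eta+\frac1{1-\alpha}\E\bigl[(\ell(W_T^\varphi)-\eta)^+\bigr]-c .
\]

\begin{proposition}[Structure of the problem]\label{prop:basic}\leavevmode
\begin{enumerate}
\item For each $\varphi\in\A$, we have $\min_{\eta\in E}C(\varphi,\eta)=\CVaR_\alpha(\ell(W_T^\varphi))-c$.
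\item The set $\X$ is convex and weakly sequentially compact in $L^2_{\mathbb F}\times\R$. There are finite constants $M$ and $J_{\rm low}$ such that $|C|\le M$ and $J\ge J_{\rm low}$ on $\X$.
\item The functions $J$ and $C$ are convex and weakly lower semicontinuous on $\X$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) This is the Rockafellar--Uryasev formula. If $Q$ is the quantile function of $Y=\ell(W_T^\varphi)$, then
\[
\E[(Y-\eta)^+]=\int_0^1(Q(u)-\eta)^+du\ge\int_\alpha^1(Q(u)-\eta)\,du=(1-\alpha)(\CVaR_\alpha(Y)-\eta),
\]
with equality at $\eta=Q(\alpha)$. We have $Q^2\ge Q(\alpha)^2$ on $(\alpha,1)$ if $Q(\alpha)\ge0$, and on $(0,\alpha)$ otherwise. Since $\int_0^1Q^2\le M_X^2$, it follows that $Q(\alpha)\in E$.

(ii) The set $\X$ is closed, bounded, and convex because $A$ and $E$ are. The bound on $C$ follows from $\E|Y|\le M_X$. The function $g$ has an affine minorant $h$, so $J(\varphi)\ge\int_0^T\underline f+\E[h(W_T^\varphi)]$, which is bounded below by \eqref{eq:estimates}.

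(iii) Wealth is affine in $\varphi$, and $f(t,\cdot,\cdot)$, $g$, and $(w,\eta)\mapsto(\ell(w)-\eta)^+$ are convex. Hence $J$ and $C$ are convex, and it suffices to check lower semicontinuity in norm. Let $(\varphi^n,\eta^n)\to(\varphi,\eta)$, and pass to a subsequence that realizes the lower limit in question. By \eqref{eq:estimates}, along a further subsequence, $(W^{\varphi^n},\varphi^n)\to(W^\varphi,\varphi)$ a.e., and $W_T^{\varphi^n}\to W_T^\varphi$ both a.s.\ and in $L^1$. Thus $\E[h(W_T^{\varphi^n})]\to\E[h(W_T^\varphi)]$. Now apply Fatou's lemma to the nonnegative lower semicontinuous integrands $f-\underline f$, $g-h$, and $(\ell(w)-\eta)^+$.
\end{proof}

Call $x\in\X$ \emph{feasible} if $C(x)\le0$. By (i), problem \eqref{eq:P} amounts to minimizing $J$ over the feasible points.

\subsection{Lagrangian Minimizers}

For $\lambda\ge0$, let
\[
\Lag(x,\lambda):=J(x)+\lambda C(x),\qquad q(\lambda):=\inf_{x\in\X}\Lag(x,\lambda).
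\]
Since $J\ge J_{\rm low}$, $J(\bar\varphi)<\infty$, and $|C|\le M$, the function $q$ is finite and $M$-Lipschitz. We call $x\in\X$ an \emph{$\varepsilon$-minimizer at $\lambda$} if $\Lag(x,\lambda)\le q(\lambda)+\varepsilon$, and a \emph{minimizer at $\lambda$} if this holds with $\varepsilon=0$. Such points have finite cost.

\begin{proposition}[Limits of approximate minimizers]\label{prop:limit}
Let $x_n$ be an $\varepsilon_n$-minimizer at $\lambda_n$, where $\varepsilon_n\to0$ and $\lambda_n\to\lambda\in[0,\infty)$. Then there is a minimizer $x$ at $\lambda$ such that, along a subsequence,
\[
x_n\rightharpoonup x,\qquad J(x_n)\to J(x),\qquad \lambda C(x_n)\to\lambda C(x).
\]
\end{proposition}

\begin{proof}
Choose a subsequence along which $x_n\rightharpoonup x\in\X$ and $C(x_n)\to\gamma\in\R$. Since $q$ is continuous, $\Lag(x_n,\lambda_n)\to q(\lambda)$, and so $J(x_n)\to q(\lambda)-\lambda\gamma$. Weak lower semicontinuity gives
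\[
J(x)\le q(\lambda)-\lambda\gamma,\qquad \lambda C(x)\le\lambda\gamma .
\]
The sum of these inequalities is $\Lag(x,\lambda)\le q(\lambda)$, which cannot be strict. Both are therefore equalities.
\end{proof}

Taking $\lambda_n=\lambda$ shows that minimizers exist at every $\lambda\ge0$. Under Assumption~\ref{ass:strict}, all minimizers at $\lambda$ have the same control $\varphi_\lambda$, since otherwise the midpoint of two of them would have a smaller Lagrangian value. In that case we define the \emph{residual}
\[
R(\lambda):=\min_{\eta\in E}C(\varphi_\lambda,\eta)=\CVaR_\alpha(\ell(W_T^{\varphi_\lambda}))-c .
\]
When $\lambda>0$, the threshold of a minimizer must minimize $C(\varphi_\lambda,\cdot)$. Hence
\begin{equation}\label{eq:residual}
C(x)\ge R(\lambda)\quad\text{for every minimizer $x$ at $\lambda$, with equality if }\lambda>0 .
\end{equation}
In particular, $R$ coincides with the residual of \cite{HPS}, both at zero and at positive multipliers.

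\section{Algorithm and Analysis}\label{sec:algorithm}

\subsection{The Nested Search}

We describe Algorithms~1 and~2 of \cite{HPS}. As in their theorem, the oracle and the values of $C$ are evaluated exactly. Fix integers $N_\lambda,N_\eta\ge1$ and set
\begin{equation}\label{eq:constants}
\Lambda:=\frac{J(\bar\varphi)-J_{\rm low}}{\delta},\qquad
\kappa_\alpha:=\max\Bigl\{1,\frac{\alpha}{1-\alpha}\Bigr\},\qquad
\varepsilon:=\Lambda\kappa_\alpha|E|\rho^{N_\eta}.
\end{equation}

\paragraph{Control oracle.}
Given $(\lambda,\eta)$, the oracle returns $V_\lambda(\eta):=\min_{\varphi\in\A}\Lag((\varphi,\eta),\lambda)$ and a control attaining it. The minimum is finite and attained, by Assumption~\ref{ass:slater} and Proposition~\ref{prop:basic}.

\paragraph{Inner search over the threshold.}
Given $\lambda$, golden-section search \cite{Kiefer} starts from the interval $E$. The test points of an interval $[u,v]$ are $\eta_1=v-\rho(v-u)$ and $\eta_2=u+\rho(v-u)$. The interval is replaced by $[u,\eta_2]$ if $V_\lambda(\eta_1)\le V_\lambda(\eta_2)$, and by $[\eta_1,v]$ otherwise. After $N_\eta$ replacements, the search returns the better test point of the last interval, paired with the oracle's control.

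\paragraph{Outer bisection over the multiplier.}
Starting from $[\lambda^\lo,\lambda^\hi]=[0,\Lambda]$, the bisection loop repeats the following step $N_\lambda$ times.
\begin{quote}
Run the inner search at $\lambda=(\lambda^\lo+\lambda^\hi)/2$ to obtain $x\in\X$. If $C(x)>0$, set $\lambda^\lo\gets\lambda$. If $C(x)<0$, set $\lambda^\hi\gets\lambda$. If $C(x)=0$, stop.
\end{quote}
The output $(\widehat x,\widehat\lambda)$, with $\widehat x=(\widehat\varphi,\widehat\eta)$, is the last pair $(x,\lambda)$ computed.

The algorithm of \cite{HPS} enters this loop only in the active case $R(0)>0$. If $R(0)\le0$, it returns the unconstrained optimizer $\varphi_0$, which is then feasible and hence optimal.

\subsection{Convergence Analysis}

We begin with the usual error bound for golden-section search.

\begin{proposition}[Accuracy of the inner search]\label{prop:inner}
For $\lambda\in[0,\Lambda]$, the inner search returns an $\varepsilon$-minimizer at $\lambda$, with $\varepsilon$ as in \eqref{eq:constants}.
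\end{proposition}

\begin{proof}
The function $V_\lambda$ is convex, being a partial minimum of a jointly convex function. It is $\lambda\kappa_\alpha$-Lipschitz, because for each $y$ the slopes of $\eta\mapsto\eta+(y-\eta)^+/(1-\alpha)$ are $-\alpha/(1-\alpha)$ and $1$. Its minimum over $E$ is $q(\lambda)$. By convexity, no discarded point has a smaller value than the nearer test point, which is retained. The last interval therefore contains a point where $V_\lambda=q(\lambda)$. Its length is $|E|\rho^{N_\eta}$, so $V_\lambda\le q(\lambda)+\varepsilon$ throughout it.
\end{proof}

The next statement is all that we use about the outer loop.

\begin{proposition}[Signs at the endpoints]\label{prop:bracket}
Suppose that no minimizer at $0$ is feasible. For each run of the loop, there are $\lambda^\lo,\lambda^\hi\in[0,\Lambda]$ and $\varepsilon$-minimizers $x^\lo$ at $\lambda^\lo$ and $x^\hi$ at $\lambda^\hi$ such that
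\begin{equation}\label{eq:signs}
0\le\lambda^\hi-\lambda^\lo\le\Lambda2^{-N_\lambda},\qquad C(x^\lo)\ge0\ge C(x^\hi),
\end{equation}
and the output is $(x^\lo,\lambda^\lo)$ or $(x^\hi,\lambda^\hi)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:basic}(i), some $\bar x=(\bar\varphi,\bar\eta)\in\X$ has $C(\bar x)\le-\delta$. Being feasible, $\bar x$ does not minimize $J$, so $\Lambda>0$. Attach exact minimizers $x^\lo$ and $x^\hi$ to the initial endpoints $0$ and $\Lambda$; these serve only in the proof. Then $C(x^\lo)>0$ by hypothesis, and $C(x^\hi)\le0$ because
\[
J_{\rm low}+\Lambda C(x^\hi)\le\Lag(x^\hi,\Lambda)\le\Lag(\bar x,\Lambda)\le J(\bar\varphi)-\Lambda\delta=J_{\rm low}.
\]
Whenever the loop moves an endpoint, attach to it the point just computed. This point is an $\varepsilon$-minimizer by Proposition~\ref{prop:inner}, the update rule preserves the signs, and the interval is halved. If the loop stops with $C(x)=0$, take both pairs equal to the output.
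\end{proof}

We can now prove the convergence theorem. Condition \eqref{eq:coupling} forces $N_\eta\to\infty$, so the following statement contains \cite[Theorem~4.4]{HPS}.

\begin{theorem}[Convergence of the nested search]\label{thm:main}
Let Assumptions~\ref{ass:market}--\ref{ass:strict} hold, and let $R(0)>0$. Then $\Z:=\{\lambda\in[0,\Lambda]:R(\lambda)=0\}$ is nonempty, and \eqref{eq:P} has a unique optimal control $\varphi^\star$. As $N_\lambda\to\infty$ and $N_\eta\to\infty$, at any rates,
\[
\dist(\widehat\lambda,\Z)\to0,\qquad C(\widehat\varphi,\widehat\eta)\to0,\qquad J(\widehat\varphi)\to p^\star,\qquad \widehat\varphi\rightharpoonup\varphi^\star\ \text{ weakly in }L^2_{\mathbb F}.
\]
\end{theorem}

\begin{proof}
Take any sequence of runs with $N_\lambda,N_\eta\to\infty$. By \eqref{eq:residual}, no minimizer at $0$ is feasible, so Proposition~\ref{prop:bracket} provides pairs $(x_n^\lo,\lambda_n^\lo)$ and $(x_n^\hi,\lambda_n^\hi)$ for the $n$th run. Along a subsequence, $\lambda_n^\lo$ and $\lambda_n^\hi$ have a common limit $\lambda\in[0,\Lambda]$. Applying Proposition~\ref{prop:limit} twice, we obtain a further subsequence and minimizers $x^\lo,x^\hi$ at $\lambda$, both with control $\varphi_\lambda$, such that
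\begin{equation}\label{eq:limits}
x_n^i\rightharpoonup x^i,\qquad J(x_n^i)\to J(\varphi_\lambda),\qquad\lambda C(x_n^i)\to\lambda C(x^i),\qquad i\in\{\lo,\hi\}.
\end{equation}

By \eqref{eq:residual}, lower semicontinuity, and \eqref{eq:signs},
\[
R(\lambda)\le C(x^\hi)\le\liminf_nC(x_n^\hi)\le0 .
\]
Since $R(0)>0$, this forces $\lambda>0$. Then \eqref{eq:limits} and \eqref{eq:residual} show that $C(x_n^\lo)$ and $C(x_n^\hi)$ both converge to $R(\lambda)$. The first sequence is nonnegative and the second is nonpositive, so $R(\lambda)=0$. That is, $\lambda\in\Z$.

In particular $C(x^\hi)=0$, so $x^\hi$ is feasible, and every feasible $y\in\X$ satisfies
\begin{equation}\label{eq:everett}
J(\varphi_\lambda)=\Lag(x^\hi,\lambda)=q(\lambda)\le\Lag(y,\lambda)\le J(y).
\end{equation}
Thus $J(\varphi_\lambda)=p^\star$. If $y$ is also optimal, then \eqref{eq:everett} makes it a minimizer at $\lambda$, so its control is $\varphi_\lambda$. Hence $\varphi_\lambda$ is the unique optimal control $\varphi^\star$.

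The output of each run is one of its two pairs, so the four asserted limits hold along our subsequence. The limits do not depend on the subsequence, and the initial sequence of runs was arbitrary. They therefore hold without passing to a subsequence.
\end{proof}

\begin{remark}[Optimal multipliers]
As in \cite{HPS}, the set $\Z$ in the theorem is the set of maximizers of $q$. Indeed, $q\le p^\star$ by the last two inequalities in \eqref{eq:everett}, which hold at every multiplier. If $\lambda\in\Z$, a minimizer $x$ at $\lambda$ has $C(x)=0$, so $q(\lambda)=J(x)\ge p^\star$. Conversely, let $q(\lambda)=p^\star$. The optimal point $x^\hi$ above has $\Lag(x^\hi,\lambda)=p^\star$, so it is a minimizer at $\lambda$, and \eqref{eq:residual} gives first $\lambda>0$ and then $R(\lambda)=0$. Finally, $J_{\rm low}\le q(\lambda)\le J(\bar\varphi)-\lambda\delta$ gives $\lambda\le\Lambda$.
\end{remark}

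Norm convergence under strong convexity \cite[Corollary~4.7]{HPS} also holds without \eqref{eq:coupling}.

\begin{corollary}[Convergence in norm]
In the setting of Theorem~\ref{thm:main}, suppose that $J-\frac\kappa2\|\cdot\|^2$ is convex on $\A$ for some $\kappa>0$. Then $\|\widehat\varphi-\varphi^\star\|\to0$.
\end{corollary}

\begin{proof}
Strong convexity gives
\[
\frac\kappa8\|\widehat\varphi-\varphi^\star\|^2\le\frac{J(\widehat\varphi)+J(\varphi^\star)}2-J\Bigl(\frac{\widehat\varphi+\varphi^\star}2\Bigr).
\]
The first term on the right tends to $p^\star$. The midpoints converge weakly to $\varphi^\star$, so the lower limit of their costs is at least $p^\star$.
\end{proof}

\section{Duality without Strict Convexity}\label{sec:duality}

The bisection loop and Propositions~\ref{prop:inner} and~\ref{prop:bracket} do not involve Assumption~\ref{ass:strict}. Without that assumption the two endpoint controls need not have the same limit, but we can still average them. This recovers \cite[Theorem~3.13]{HPS}.

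\begin{theorem}[Strong duality]\label{thm:duality}
Under Assumptions~\ref{ass:market}--\ref{ass:slater}, we have $p^\star=\sup_{\lambda\ge0}q(\lambda)$, and the supremum is attained in $[0,\Lambda]$.
\end{theorem}

\begin{proof}
For feasible $y$ and $\lambda\ge0$ we have $q(\lambda)\le\Lag(y,\lambda)\le J(y)$, so $q\le p^\star$. If some minimizer at $0$ is feasible, then $p^\star\le q(0)$ and we are done. Otherwise, take the pairs of Proposition~\ref{prop:bracket} and choose $\theta\in[0,1]$ with $\theta C(x^\lo)+(1-\theta)C(x^\hi)=0$. By convexity, $x^\theta:=\theta x^\lo+(1-\theta)x^\hi$ is feasible, and
\begin{align*}
p^\star\le J(x^\theta)&\le\theta J(x^\lo)+(1-\theta)J(x^\hi)\\
&=\theta\Lag(x^\lo,\lambda^\lo)+(1-\theta)\Lag(x^\hi,\lambda^\hi)+(\lambda^\hi-\lambda^\lo)\,\theta C(x^\lo)\\
&\le\max_{[0,\Lambda]}q+\varepsilon+M\Lambda2^{-N_\lambda}.
\end{align*}
The maximum exists because $q$ is continuous. Letting $N_\lambda,N_\eta\to\infty$ completes the proof.
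\end{proof}

\section{Conclusion}\label{sec:conclusion}

The nested search of Hu, Pesenti, and Shi converges because it keeps two approximate Lagrangian minimizers on opposite sides of the constraint while their multipliers merge. Weak compactness and strict convexity turn this invariant into the optimality conditions, with no relation required between the inner and outer iteration counts. The inner search enters only through Proposition~\ref{prop:inner}. Theorem~\ref{thm:main} therefore remains valid for any inner solver whose Lagrangian error tends to zero uniformly on $[0,\Lambda]$, provided the sign of $C$ at its output is evaluated correctly.

\begin{thebibliography}{99}
\small

\bibitem{BR}
F.~J. Beutler and K.~W. Ross.
Optimal policies for controlled Markov chains with a constraint.
\emph{Journal of Mathematical Analysis and Applications}, 112:236--252, 1985.

\bibitem{Brezis}
H.~Brezis.
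\emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}.
Springer, 2011.

\bibitem{Everett}
H.~Everett III.
Generalized Lagrange multiplier method for solving problems of optimum allocation of resources.
\emph{Operations Research}, 11(3):399--417, 1963.

\bibitem{HPS}
A.~Hu, S.~M. Pesenti, and X.~Shi.
Dynamic portfolio optimization under CVaR constraints.
arXiv:2608.20179, 2026.

\bibitem{JV}
K.~Jain and V.~V. Vazirani.
Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation.
\emph{Journal of the ACM}, 48(2):274--296, 2001.

\bibitem{Kiefer}
J.~Kiefer.
Sequential minimax search for a maximum.
\emph{Proceedings of the American Mathematical Society}, 4(3):502--506, 1953.

\bibitem{MFP}
L.~Manieri, A.~Falsone, and M.~Prandini.
DualBi: A dual bisection algorithm for non-convex problems with a scalar complicating constraint.
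arXiv:2402.03013, 2024.

\bibitem{RU00}
R.~T. Rockafellar and S.~Uryasev.
Optimization of conditional value-at-risk.
\emph{Journal of Risk}, 2(3):21--41, 2000.

\bibitem{RU02}
R.~T. Rockafellar and S.~Uryasev.
Conditional value-at-risk for general loss distributions.
\emph{Journal of Banking \& Finance}, 26(7):1443--1471, 2002.

\bibitem{Sennott}
L.~I. Sennott.
Constrained average cost Markov decision chains.
\emph{Probability in the Engineering and Informational Sciences}, 7(1):69--83, 1993.

\bibitem{UKKL}
I.~Usmanova, M.~Kamgarpour, A.~Krause, and K.~Y. Levy.
Fast projection onto convex smooth constraints.
In \emph{Proceedings of the 38th International Conference on Machine Learning}, PMLR 139, 2021.

\bibitem{Xu}
Y.~Xu.
First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems.
arXiv:2010.02282, 2020.

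\end{thebibliography}

\end{document}
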